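# Exact relaxation and existence of optimal controls for hypoelliptic stochastic control problems with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when every relaxed control of a degenerate diffusion can be replaced by an ordinary control with the same state-control occupation measure. The control region is compact and may be nonconvex, the control enters both the drift and the diffusion, and the weak formulation is used.

Consider a smooth autonomous Lipschitz system satisfying the parabolic Hörmander condition. Suppose that its noise directions form a distribution $\mathcal D$ independent of the control, and that $\mathcal D$ and $\mathcal D+[\mathcal D,\mathcal D]$ have constant rank. We prove that the replacement is possible from every initial point if and only if the Stratonovich drifts of any two control values differ by an element of $\mathcal D+[\mathcal D,\mathcal D]$. Sufficiency is proved more generally, for generators built on smooth Hörmander vector fields with measurable coefficients. For continuous systems of this type and lower semicontinuous data, it yields optimal controls for feasible state constrained problems without convexity or inward pointing assumptions.

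**Key words:** Stochastic optimal control, state constraints, relaxation, occupation measure, Hörmander condition.

**AMS subject classifications:** Primary 93E20; Secondary 49J45, 35H10, 60H10.

## 1. Introduction

Let $d,m,n\in\mathbb N$, $T>0$, $x_0\in\mathbb R^n$, and let $U\subset\mathbb R^m$ be nonempty and compact. Throughout, $b$ and $\sigma=(\sigma^1,\dots,\sigma^d)$ are Borel maps from $[0,T]\times\mathbb R^n\times U$ to $\mathbb R^n$ and $\mathbb R^{n\times d}$, with $|b|+|\sigma|\le C(1+|x|)$. The control system is

$$dx(t)=b(t,x(t),u(t))\,dt+\sigma(t,x(t),u(t))\,dW(t),\qquad x(0)=x_0. \tag{1.1}$$

An *ordinary pair* $(x,u)$ consists of a progressively measurable $U$-valued process and a continuous adapted solution of (1.1), on some filtered probability space carrying a Wiener process $W$. We wish to minimize

$$J(x,u)=\mathbb E\Big[\int_0^Tc(t,x(t),u(t))\,dt+\phi(x(T))\Big] \tag{1.2}$$

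over ordinary pairs, subject to

$$\mathbb E\,g_T(x(T))\le0,\qquad \mathbb E\,g(x(t))\le0\ \text{ and }\ x(t)\in\mathcal K\ \text{ a.s., for all }t\in[0,T]. \tag{1.3}$$

Here $g_T$ and $g$ may be vector-valued, and $\mathcal K\subset\mathbb R^n$ is closed.

Put $\mathcal Q=[0,T)\times\mathbb R^n$ and $L^uf=\langle b,f_x\rangle+\frac12\operatorname{tr}(\sigma\sigma^\top f_{xx})$. Let $\mathcal R$ be the set of nonnegative measures $\Gamma$ on $[0,T]\times\mathbb R^n\times U$ with time marginal $dt$ such that $\int|x|^2d\Gamma<\infty$ and

$$f(0,x_0)+\int(\partial_tf+L^uf)\,d\Gamma=0,\qquad\forall\,f\in C_c^\infty(\mathcal Q). \tag{1.4}$$

The elements of $\mathcal R$ describe the relaxed controls. By Itô's formula, $\mathcal R$ contains the *occupation measure* $dt\,P\big((x(t),u(t))\in\cdot\big)$ of every ordinary pair.

**Definition 1.1.** *The relaxation of (1.1) is exact if every $\Gamma\in\mathcal R$ is the occupation measure of an ordinary pair.*

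Frankowska, Zhang and Zhang [10] obtained first and second order necessary conditions for problems with nonconvex control regions, controlled diffusion and state constraints in expectation. Such conditions presuppose a minimizer. The standard existence theorems [8, 9, 11, 16] provide a relaxed minimizer, and turn it into an ordinary one under a Filippov-type convexity condition. Without convexity one approximates by chattering controls, which need not satisfy (1.3) or attain the infimum. Exact relaxation removes both difficulties.

Without noise, exactness fails because of sliding modes, as for $\dot x=u\in\{-1,1\}$ and the relaxed trajectory $x\equiv0$. The question is how much noise rules them out. Degenerate noise is the relevant case in many models. For instance, take the investment model that motivates [10], and let the cost or the constraints involve the time average of the wealth $v$. The state then solves

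$$dy=v\,dt,\qquad dv=(r_0v+\langle b_0,u\rangle)\,dt+u^\top\sigma_0\,dW. \tag{1.5}$$

Here the diffusion is both controlled and degenerate, and minimal lot sizes make $U$ nonconvex.

For nondegenerate diffusions on an infinite horizon with control in the drift only, extreme occupation measures are known to come from non-randomized feedbacks; see Borkar and Ghosh [2] and [1, Chapter 3]. For discrete time, see [18]. Pfeiffer [17] proved that the closure of the set of reachable terminal laws is convex. Mixtures of diffusions with prescribed marginals appear in [12, 13]. We know of no published exactness criterion for degenerate controlled diffusion, or for controls acting outside the range of the noise.

Our main result, Theorem 5.1, is such a criterion. Let the system be autonomous, smooth and Lipschitz, and satisfy the parabolic Hörmander condition. Suppose that $\mathcal D=\operatorname{Range}\sigma$ does not depend on $u$, and that $\mathcal D$ and $\mathcal D+[\mathcal D,\mathcal D]$ have constant rank. Then the relaxation is exact for every $x_0$ if and only if the Stratonovich drift $\hat b$ satisfies

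$$\hat b(x,u)-\hat b(x,u')\in(\mathcal D+[\mathcal D,\mathcal D])(x),\qquad\forall\,x\in\mathbb R^n,\ u,u'\in U. \tag{1.6}$$

So a control may push along a bracket of two noise fields, even though it can then be read off from the path of the state. Longer brackets are not enough, and in particular Hörmander's condition alone does not give exactness. Sufficiency holds for measurable coefficients and without rank assumptions, under the structural conditions (A1)–(A2) of Section 3.

The proof of sufficiency divides a randomizing population into two parts by means of a nonlinear Fokker–Planck equation. At an extreme point of $\mathcal R$, the two parts would have to separate on arbitrarily fine scales. We exclude this by combining a weak $L^1$ bound with positivity. That idea is due to De Philippis and Rindler [7] (see [6] for Carnot groups), and we use it with the parametrix of Rothschild and Stein [19]. For necessity, we construct sliding modes along thin sets.

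Unlike [10], we take deterministic coefficients and do not prescribe the filtration. Remark 4.1 shows that the latter freedom is needed.

Section 2 contains the analytic tools. Section 3 proves the sufficient condition, Section 4 the existence theorem, and Section 5 the criterion (1.6).

## 2. Preliminaries

Vector fields are identified with first order operators, and $V^*w=-\operatorname{div}(wV)$. Repeated indices $i,j$ attached to vector fields are summed from $1$ to $\ell$. The constant $C$ may change from line to line.

**Lemma 2.1** ([21, Remark 2.3 and Theorem 2.5]). *Let $\mathcal L$ be a diffusion operator on $\mathbb R^N$ with Borel coefficients, and let $(\nu_t)$ be a Borel family of probability measures. Suppose that the drift and the covariance are $dt\,\nu_t$-integrable and that*

$$\int f(0,\cdot)\,d\nu_0+\int_0^T\!\!\int(\partial_t+\mathcal L)f\,d\nu_t\,dt=0,\qquad\forall\,f\in C_c^\infty([0,T)\times\mathbb R^N).$$

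*Then the martingale problem for $\mathcal L$ has a continuous solution with initial law $\nu_0$ and with law $\nu_t$ at almost every time $t$.*

On an extension of the probability space, this process solves the stochastic equation associated with any Borel factorization of the covariance.

Write $\Gamma\in\mathcal R$ as $\Gamma=\mu(dt,dx)\,\pi(t,x,du)$. Applying Lemma 2.1 to $\int L^u\pi(du)$ gives $\mu=dt\,\mu_t$, where $\mu_t$ is the law at time $t$ of a continuous process. By linear growth,

$$\int|x|^qd\mu_t\le C_q\quad(q\ge1),\qquad\Big|\int f\,d(\mu_t-\mu_s)\Big|\le C\operatorname{Lip}(f)|t-s|^{1/2}, \tag{2.1}$$

with constants independent of $\Gamma$. In particular, $\mathcal R$ is weakly compact if $b$ and $\sigma$ are continuous.

**Lemma 2.2** ([22]). *Let $f_1,f_2,\dots$ be Borel functions on a Polish space and $I_1,I_2,\dots$ closed intervals. Let $\mathcal H$ be the set of probability measures $\nu$ such that $f_k\in L^1(\nu)$ and $\int f_k\,d\nu\in I_k$ for all $k$. Then every element of $\mathcal H$ is the barycenter of a probability measure on the extreme points of $\mathcal H$.*

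Countably many test functions suffice in (1.4), so this lemma applies to $T^{-1}\mathcal R$.

Now let $X_0,\dots,X_\ell$ be smooth vector fields whose Lie algebra spans $\mathbb R^N$ at a point $z_0$, and put $\mathcal P=X_0+\sum_{i\ge1}X_i^2$. The following facts are from Rothschild and Stein [19]. Detailed proofs in the presence of $X_0$ are in [3, 4], and the weak type bound is the Calderón–Zygmund theorem of [5].

**Lemma 2.3.** *One can introduce additional variables $y$, and add to each $X_i$ a smooth combination of derivatives in $y$, so that the following holds in a neighborhood $\mathcal W$ of $(z_0,0)$. We keep the same notation for the lifted fields.*

*(a) There are a continuous quasi-distance $\varrho$, inducing the usual topology, and a number $Q\ge3$ such that small balls $\mathbb B$ of radius $r$ have volume comparable to $r^Q$. Each such ball has a cut-off $\zeta\in C_c^\infty(2\mathbb B;[0,1])$, equal to $1$ on $\mathbb B$, with $|X_i\zeta|\le C/r$ and $|X_0\zeta|+|X_iX_j\zeta|\le C/r^2$ for $i,j\ge1$.*

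*(b) There are classes of operators of types $0$, $1$ and $2$. An operator $S$ of type $\lambda\in\{1,2\}$ has a kernel that is continuous off the diagonal and bounded by $C\varrho^{\lambda-Q}$. Its transpose has type $\lambda$, and $SX_i$ has type $\lambda-1$ for $i\ge1$. Operators of type $0$ are of weak type $(1,1)$.*

*(c) If $S$ has type $1$ and $j\ge1$, then $X_jS=S_iX_i+S_0X_0+S'$, where $S_0$ has type $2$ and the other operators have type $1$.*

*(d) There are $K$ of type $2$ and $K'$ of type $1$ such that $v=K\mathcal Pv+K'v$ on $\mathcal W$ for all $v\in C_c^\infty(\mathcal W)$.*

We apply this to smooth solutions, in the original variables, of

$$\mathcal Pv=X_iX_jF^{ij}+X_iG^i+G^0. \tag{2.2}$$

Part (ii) of the next lemma says that, where $F$ is relatively small, two nonnegative solutions with the same weak limit cannot become mutually singular.

**Lemma 2.4.** *There are arbitrarily small open neighborhoods $\mathcal O$ of $z_0$ with the following properties.*

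*(i) If $(v_k,0,G_k)$ satisfy (2.2) and are bounded in $L^1(\mathcal O)$, then $(v_k)$ is precompact in $L^1$ near $z_0$.*

*(ii) For every $\Lambda\ge1$ there is $\eta\in(0,1)$ for which the following holds. Let $\mu$ be a finite measure on $\mathcal O$ and $E\subset\mathcal O$ a compact set with $\mu(E)>0$. Let $\psi\ge0$ be a bounded Borel function with $\psi\le\eta$ on $E$. Let $(v_k^\pm,F_k^\pm,G_k^\pm)$ be two sequences of solutions of (2.2), with $v_k^\pm\ge0$, whose difference tends to zero in distributions. Suppose that, for all $0\le\varphi\in C_c(\mathcal O)$,*

$$\limsup_k\int\varphi\,(v_k^\pm+|G_k^\pm|)\le\Lambda\int\varphi\,d\mu,\qquad\limsup_k\int\varphi\,|F_k^\pm|\le\Lambda\int\varphi\psi\,d\mu. \tag{2.3}$$

*Then, for some $0\le\varphi\in C_c(\mathcal O)$,*

$$\limsup_k\int\varphi\,|v_k^+-v_k^-|<\int_E\varphi\,d\mu. \tag{2.4}$$

*Proof.* Choose $\mathcal O$ and an open cube $\mathcal O'\ni0$ with $\mathcal O\times\mathcal O'\Subset\mathcal W$. The lifted fields act on functions independent of $y$ as the original fields do, so (2.2) remains valid. Replace $\mu$ by $\mu\otimes dy$, and $E$ by its product with a closed subcube. Then (2.3) remains valid, and (2.4) descends by integrating $\varphi$ in $y$. We may therefore work in the lifted variables.

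Let $\zeta$ be the cut-off of a small ball $\mathbb B$ of radius $r$. Leibniz's rule gives

$$\mathcal P(\zeta v)=X_iX_j(\zeta F^{ij})+X_i\hat G^i+\hat G^0.$$

Here $\hat G$ is a linear expression in $(v,F,G)$ with smooth coefficients supported in $2\mathbb B$. These coefficients are $O(r^{-1})$ for $\hat G^i$, $i\ge1$, and $O(r^{-2})$ for $\hat G^0$. By Lemma 2.3(d),

$$\zeta v=w+e,\qquad w=KX_iX_j(\zeta F^{ij}),\qquad e=KX_i\hat G^i+K\hat G^0+K'(\zeta v). \tag{2.5}$$

The kernel of an operator of type $1$ or $2$ is a continuous function of its second variable with values in $L^1$. Such an operator therefore maps $L^1$-bounded sequences with a common compact support to precompact sequences in $L^1$. If the original sequence also tends to zero in distributions, its image tends to zero in $L^1$. Taking $F=0$ proves (i).

We turn to (ii). The constants below do not depend on $\eta$, $r$, $\mu$ or $E$.

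First we choose the ball. Cover $E$ by balls $\mathbb B_a$ of radius $r$, centered in $E$, such that the balls $4\mathbb B_a$ have overlap at most $N_0$, a constant determined by Lemma 2.3(a). Since $E$ is compact, for small $r$ we have

$$\sum_a\int_{4\mathbb B_a}(1+\psi/\eta)\,d\mu\le3N_0\,\mu(E)\le3N_0\sum_a\mu(E\cap\mathbb B_a).$$

Hence one of these balls, $\mathbb B$, satisfies $M:=\mu(E\cap\mathbb B)>0$ and $\int_{4\mathbb B}(1+\psi/\eta)\,d\mu\le3N_0M$. Let $\tilde\zeta$ be the cut-off of $2\mathbb B$. Using it in (2.3), we obtain, for large $k$ and with indices omitted,

$$\int_{2\mathbb B}(v+|G|)\le CM,\qquad\int_{2\mathbb B}|F|\le C\eta M.$$

Let $q=2Q/(2Q-1)$. Lemma 2.3(b) and Minkowski's inequality give

$$\|e\|_{L^q(4\mathbb B)}\le CMr^{-1/2},\qquad\big|\{|w|>\sqrt\eta\,Mr^{-Q}\}\cap4\mathbb B\big|\le C\sqrt\eta\,r^Q.$$

Since $\zeta v\ge0$, the negative part $w_-$ of $w$ is at most $|e|$. By Hölder's inequality,

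$$\int_{4\mathbb B}w_-\le C\sqrt\eta\,M+CMr^{-1/2}(\sqrt\eta\,r^Q)^{1/(2Q)}\le C\eta^{1/(4Q)}M.$$

Next, Lemma 2.3(a)–(c) and the bound $\int_{4\mathbb B}\varrho^{\lambda-Q}\le Cr^\lambda$ show that $|X_j^*(KX_i)^*\tilde\zeta|\le C$ on $2\mathbb B$. Thus $|\int\tilde\zeta w|\le C\eta M$. Since $|w|=w+2w_-$, it follows that

$$\int\tilde\zeta\,|w|\le C\eta^{1/(4Q)}M.$$

Finally, $e_k^+-e_k^-\to0$ in $L^1(4\mathbb B)$. So (2.5) yields $\limsup_k\int\zeta|v_k^+-v_k^-|\le C\eta^{1/(4Q)}M$. For small $\eta$ this is less than $M\le\int_E\zeta\,d\mu$. □

## 3. A sufficient condition for exact relaxation

We make the following assumptions.

**(A1)** *There are smooth vector fields $V_0,\dots,V_\ell$ on $\mathbb R^n$ and locally bounded Borel functions $\alpha_{ij},\beta_i$ on $[0,T]\times\mathbb R^n\times U$ such that*

$$L^u=V_0+\alpha_{ij}(t,x,u)V_iV_j+\beta_i(t,x,u)V_i. \tag{3.1}$$

*The symmetric part of $\alpha(t,x,u)$ is nonnegative, and that of $\alpha(t,x,u)+\alpha(t,x,u')$ is positive definite whenever $u\ne u'$.*

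**(A2)** *The Lie algebra generated by $\partial_t+V_0,V_1,\dots,V_\ell$ spans $\mathbb R^{1+n}$ at every point.*

The matrix $\alpha$ need not be symmetric. Its antisymmetric part is a controlled drift along the brackets $[V_i,V_j]$.

**Theorem 3.1.** *Let (A1)–(A2) hold.*

*(i) If $\Gamma=\mu\,\pi$ is an extreme point of $\mathcal R$, then $\pi(t,x,\cdot)$ is a Dirac measure for $\mu$-a.e. $(t,x)$.*

*(ii) The relaxation is exact. Every $\Gamma\in\mathcal R$ is the occupation measure of an ordinary pair with*

$$u(t)=\mathsf a(\xi,t,x(t)), \tag{3.2}$$

*where $\mathsf a$ is Borel and $\xi$ is an $\mathcal F_0$-measurable random variable, uniform on $[0,1]$.*

We need two lemmas. Fix $\Gamma=\mu\,\pi\in\mathcal R$ and set $\bar\alpha=\int\alpha\,d\pi$, $\bar\beta=\int\beta\,d\pi$. For a scalar function $p$, a matrix function $A$ and a vector function $B$, define

$$\mathcal N(p,A,B)=\partial_tp-V_0^*p-V_j^*V_i^*A_{ij}-V_i^*B_i.$$

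Put $O_k=\{|x|<k\}$ and $M_k=1+\sup\{|\alpha|+|\beta|:|x|\le k\}$. Call a Borel function $\psi(t,x)$ *tame* if $|\psi|\le CM_k$ on $[0,T]\times O_k$ for all $k$.

Convolution would destroy the form (3.1), so we smooth $\mu$ by a stochastic flow.

**Lemma 3.1.** *For $k>|x_0|$ there are positive linear maps $S_k$, from tame functions to $C_c^\infty(\mathbb R^{1+n})$, with the following properties.*

*(a) $\mathcal N(S_k1,S_k\bar\alpha,S_k\bar\beta)\to0$ in $L^1_{loc}(\mathcal Q)$.*

*(b) Let $h_k$ be uniformly bounded Borel functions on $\mathcal Q$. Along a subsequence, there is a function $H$ with $|H|\le\sup_k\|h_k\|_\infty$ such that*

$$\int_{\mathcal Q}\varphi\,h_k\,S_k\psi\to\int\varphi H\psi\,d\mu$$

*for all tame $\psi$ and all $\varphi\in C_c(\mathcal Q)$. If $h_k\equiv1$, then $H=1$.*

*(c) If $\psi=0$ for $t\le t_*$, then $S_k\psi=0$ for $t\le t_*-1/k$.*

*Proof.* By Lemma 2.1 there is a process $x(\cdot)$ with marginals $\mu_t$ that solves

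$$dx=\big(V_0+\bar\alpha_{ij}[t]\,DV_jV_i+\bar\beta_i[t]\,V_i\big)(x)\,dt+V_i(x)\,dZ^i. \tag{3.3}$$

Here $\bar\alpha[t]=\bar\alpha(t,x(t))$, $\bar\beta[t]=\bar\beta(t,x(t))$, and $Z$ is a continuous local martingale with covariance $(\bar\alpha[t]+\bar\alpha[t]^\top)\,dt$.

Let $\tau_k$ be the minimum of $T$ and the exit time from $O_k$. Choose compactly supported smooth fields $V_i^k$, $0\le i\le\ell$, equal to $V_i$ near $\overline{O_k}$. Keep the processes $\bar\alpha[\cdot]$, $\bar\beta[\cdot]$ and $Z$ fixed, and let $\Phi_t$ be the flow of (3.3) with the fields $V_i^k$, stopped at $\tau_k$. It consists of smooth diffeomorphisms equal to the identity outside a fixed ball. All spatial derivatives of $\Phi_t$ and $\Phi_t^{-1}$ have moments of all orders, uniformly in $(t,x)$ ([15, Chapter 4]).

Let $\omega_k$ be a smooth probability density supported in $(-\varepsilon_k,0)\times\{|y|<\varepsilon_k\}$. We take $\varepsilon_k\le1/k$ so small that

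$$M_k\,\mathbb E\int_0^T\!\!\iint\big(|s|+|\Phi_t(x_0+y)-\Phi_t(x_0)|\big)\,\omega_k(s,y)\,ds\,dy\,dt\le1/k. \tag{3.4}$$

Define $S_k\psi$ by

$$\int f\,S_k\psi=\mathbb E\int_0^{\tau_k}\psi(t,x(t))\iint f\big(t+s,\Phi_t(x_0+y)\big)\,\omega_k(s,y)\,ds\,dy\,dt.$$

A change of variables and the moment bounds show that $S_k\psi\in C_c^\infty$. Property (c) is clear.

For $f\in C_c^\infty((0,T-1/k)\times O_k)$, Itô's formula gives

$$\int f\,\mathcal N(S_k1,S_k\bar\alpha,S_k\bar\beta)=-\mathbb E\iint f\big(\tau_k+s,\Phi_{\tau_k}(x_0+y)\big)\,\omega_k\,ds\,dy.$$

The right side is at most $\|f\|_\infty P(\tau_k<T)$ in absolute value. This proves (a).

For (b), extend $h_k$ by zero and put

$$\hat h_k(t)=1_{\{t<\tau_k\}}\iint h_k\big(t+s,\Phi_t(x_0+y)\big)\,\omega_k\,ds\,dy.$$

We have $\Phi_t(x_0)=x(t)$ for $t\le\tau_k$. Hence, for Lipschitz $\varphi$, (3.4) gives

$$\int_{\mathcal Q}\varphi\,h_k\,S_k\psi=\mathbb E\int_0^T(\varphi\psi)(t,x(t))\,\hat h_k(t)\,dt+o(1).$$

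Take a weak limit of $\hat h_k$ in $L^2(dt\otimes P)$, and let $H$ be its conditional expectation given $(t,x(t))$. If $h_k\equiv1$, then $\hat h_k\to1$. This case also bounds $S_k|\psi|$ in $L^1_{loc}(\mathcal Q)$, so the convergence extends to continuous $\varphi$. □

Suppose now that $\pi$ is not $\mu$-a.e. a Dirac measure. Then there are a Borel set $U_1\subset U$ and $t_*>0$ such that

$$\Sigma=\{(t,x):\ t_*<t<T,\ 0<\pi(t,x,U_1)<1\}$$

has positive $\mu$-measure. By (A1), the symmetric part of $\bar\alpha$ is positive definite on $\Sigma$. Set

$$\mathsf s=1_\Sigma(t,x)\big(1_{U_1}(u)-\pi(t,x,U_1)\big),\qquad\tilde\alpha=\int\mathsf s\,\alpha\,d\pi,\qquad\tilde\beta=\int\mathsf s\,\beta\,d\pi.$$

Then $|\mathsf s|\le1$, $\int\mathsf s\,d\pi=0$, and $\mathsf s\ne0$ on $\Sigma\times U$. Finally, put $\chi(h)=\frac14(1-h^2)$ and

$$p_k=S_k1+\tfrac1k,\quad A_k=S_k\bar\alpha+\tfrac1kI,\quad B_k=S_k\bar\beta,\quad\tilde A_k=S_k\tilde\alpha,\quad\tilde B_k=S_k\tilde\beta.$$

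By Lemma 3.1(a),

$$\mathcal N(p_k,A_k,B_k)\to0\quad\text{in }L^1_{loc}(\mathcal Q). \tag{3.5}$$

The next lemma divides the density $p_k$ into two parts $\frac12(1\pm h_k)p_k$, which use $U_1$ with different frequencies wherever both are present.

**Lemma 3.2.** *For large $k$ there are smooth functions $h_k:[0,T]\times\mathbb R^n\to[-1,1]$, with $h_k(0,\cdot)=0$, such that on $[0,T]\times O_k$*

$$\mathcal N\big(h_kp_k,\ h_kA_k+\chi(h_k)\tilde A_k,\ h_kB_k+\chi(h_k)\tilde B_k\big)=V_j^*R_k^j+R_k^0, \tag{3.6}$$

*where $R_k^0,\dots,R_k^\ell$ are smooth and tend to zero in $L^1_{loc}(\mathcal Q)$.*

*Proof.* Fix $k>\max\{|x_0|,2/t_*\}$, omit the index $k$, and use the compactly supported fields $V_i^k$. Put $e=-\frac14\mathcal N(0,\tilde A,\tilde B)$ and

$$\begin{aligned}\mathcal M_{\bar h}h={}&p\,(\partial_t+V_0)h+V_j^*\big((A_{ij}+\chi'(\bar h)\tilde A_{ij})V_ih\big)\\&+\big(V_i^*A_{ij}+B_j+\chi'(\bar h)(V_i^*\tilde A_{ij}+\tilde B_j)\big)V_jh.\end{aligned}$$

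By Leibniz's rule, the left side of (3.6) equals

$$h\,\mathcal N(p,A,B)+\mathcal M_hh-e\,(1-h^2). \tag{3.7}$$

Let $e^-=\|e\|_\infty$ and $e^+=e+e^-\ge0$. For $\delta>0$, consider the delay equation

$$\mathcal M_{\bar h}h=e^+(1+\bar h)(1-h)-e^-(1-\bar h)(1+h),\qquad\bar h(t,x)=h(t-\delta,x), \tag{3.8}$$

with $h=0$ for $t\le0$. On each successive time interval of length $\delta$, this is a linear equation for $h$.

We have $p\ge1/k$. Also, $|\langle\tilde A\lambda,\lambda\rangle|\le\langle S_k\bar\alpha\,\lambda,\lambda\rangle$ for $\lambda\in\mathbb R^\ell$. So, if $|\bar h|\le1$, the symmetric part of $A+\chi'(\bar h)\tilde A$ is at least $I/k$ and has a smooth square root. The Feynman–Kac formula ([14, Chapter 2]) therefore gives a classical solution whose spatial derivatives are all bounded and continuous.

Put $a=e^+(1+\bar h)+e^-(1-\bar h)$. Then

$$(\mathcal M_{\bar h}+a)(1\pm h)=2e^\pm(1\pm\bar h)\ge0.$$

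Hence $|h|\le1$, and the construction continues up to time $T$. By Lemma 3.1(c), $e$ and $h$ vanish for $t\le t_*/2$. The equation then shows that $h$ is smooth in $(t,x)$.

Multiply (3.8) by $h$, and integrate over $[0,T]$ and a ball containing the supports of the fields. The term with $\partial_t+V_0$ is bounded after integration by parts, since $|h|\le1$. We get

$$k^{-1}\sum_i\|V_ih\|_{L^2}^2\le C_k\Big(1+\sum_i\|V_ih\|_{L^2}\Big),$$

with $C_k$ independent of $\delta$. Thus the functions $V_ih$, $i\ge1$, are bounded in $L^2$.

Dividing (3.8) by $p$, we find

$$\Big(\sum_{i\ge1}V_i^2-\partial_t-V_0\Big)h=V_iG^i+G^0,$$

with $G$ bounded in $L^2((0,T)\times O_k)$ uniformly in $\delta$. By (A2) and Lemma 2.4(i), the family of solutions is precompact in $L^1_{loc}((0,T)\times O_k)$. Translations are equicontinuous on a precompact family, and $|h|\le1$. Therefore $h-\bar h\to0$ in $L^2((0,T)\times O_k)$ as $\delta\to0$.

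By (3.8), the sum of the last two terms of (3.7) has the form $V_j^*R^j+R$, where

$$|R^j|+|R|\le C_k|h-\bar h|\Big(1+\sum_i|V_ih|\Big).$$

Choose $\delta$ so that these functions have norm at most $1/k$ in $L^1((0,T)\times O_k)$. The first term of (3.7) tends to zero by (3.5). □

*Proof of Theorem 3.1.* Let $\Gamma$ be extreme, and suppose that $\pi$ is not a.e. a Dirac measure. We use the objects constructed above.

**Step 1: Consequences of extremality.** Apply Lemma 3.1(b) to $h_k$ and to $\chi(h_k)$, and call the limits $H$ and $\tilde H$. Test (3.6) with $f\in C_c^\infty(\mathcal Q)$. Since $h_k(0,\cdot)=0$ and $\int\mathsf s\,d\pi=0$, the limit is

$$\int(\partial_tf+L^uf)\,(H+\mathsf s\tilde H)\,d\Gamma=0.$$

Take $f=f_1(t)f_2(x/R)$, with $f_2=1$ near the origin, and let $R\to\infty$. This shows that $(H+\mathsf s\tilde H)\Gamma$ has zero time marginal. As $|H+\mathsf s\tilde H|\le2$, both measures $\big(1\pm\frac12(H+\mathsf s\tilde H)\big)\Gamma$ belong to $\mathcal R$.

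Extremality gives $H+\mathsf s\tilde H=0$. Integrating against $\pi$, we obtain $H=0$, and then $\tilde H=0$ on $\Sigma$. Since $\chi(h_k)\ge0$, it follows that

$$\chi(h_k)\big(S_k1_\Sigma+|\tilde A_k|+|\tilde B_k|\big)\to0\quad\text{in }L^1_{loc}(\mathcal Q). \tag{3.9}$$

Put $v_k^\pm=(1\pm h_k)p_k\ge0$. We have $p_k\ge S_k1_\Sigma$ and $|h_k|\ge1-4\chi(h_k)$. So (3.9) gives

$$\liminf_k\int\varphi\,|v_k^+-v_k^-|\ge2\int_\Sigma\varphi\,d\mu,\qquad\forall\,0\le\varphi\in C_c(\mathcal Q). \tag{3.10}$$

**Step 2: Freezing the coefficients.** Consider the image of $\mu|_\Sigma$ under $z\mapsto(z,\bar\alpha(z))$. Its support contains a point $(z_0,\alpha^0)$ such that $z_0\in(0,T)\times\mathbb R^n$ and the symmetric part $\alpha^0_{\rm sym}$ is positive definite. Put

$$\mathcal P=\alpha^0_{ij}V_jV_i-\partial_t-V_0=X_0+\sum_{i\ge1}X_i^2.$$

Here $X_i=\big((\alpha^0_{\rm sym})^{1/2}\big)_{ij}V_j$, and $X_0$ is $-\partial_t-V_0$ plus a constant combination of the $[V_i,V_j]$. These fields generate the Lie algebra in (A2). Let $\mathcal O\Subset(0,T)\times\mathbb R^n$ be given by Lemma 2.4.

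By (3.5) and (3.6), $v_k^\pm$ solve equations of the form (2.2) on $\mathcal O$. The matrix $F_k^\pm$ is a fixed linear transform of

$$(1\pm h_k)(A_k-\alpha^0p_k)\pm\chi(h_k)\tilde A_k.$$

By (3.9), up to terms tending to zero in $L^1(\mathcal O)$, $G_k^\pm$ is a fixed combination of $(1\pm h_k)(p_k,A_k,B_k)$ with smooth coefficients.

Since $H=0$, the difference of the two triples tends to zero in distributions. Moreover,

$$|A_k-\alpha^0p_k|\le S_k|\bar\alpha-\alpha^0|+C/k.$$

So Lemma 3.1(b) gives (2.3), with $\psi=|\bar\alpha-\alpha^0|$ and some $\Lambda$.

Let $\eta$ correspond to $\Lambda$. By the choice of $(z_0,\alpha^0)$, there is a compact set $E\subset\Sigma\cap\mathcal O$ with $\mu(E)>0$ on which $\psi\le\eta$. Now (2.4) contradicts (3.10). This proves (i).

**Step 3: Mixing.** Let $\Gamma\in\mathcal R$ be arbitrary. By Lemma 2.2 and (i), $\Gamma=\int_0^1\Gamma_\xi\,d\xi$ for a Borel family $\Gamma_\xi\in\mathcal R$ whose control kernels are Dirac measures. Disintegrating $d\xi\,\Gamma_\xi$ with respect to $(\xi,t,x)$ gives a Borel map $\mathsf a$ with $u=\mathsf a(\xi,t,x)$ almost everywhere.

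By (1.4), the $(t,\xi,x)$-marginal solves the Fokker–Planck equation on $\mathbb R^{1+n}$ for the operator $L^{\mathsf a(\xi,t,x)}$, acting on $x$ only. Its initial law is $d\xi\otimes\delta_{x_0}$. Lemma 2.1 gives a solution $(\xi,x(t))$ with $\xi$ constant in time. With the control (3.2), this is an ordinary pair whose occupation measure is $\Gamma$. □

## 4. Existence of optimal controls

In addition to (A1)–(A2), we assume the following.

**(A3)** *The maps $b$ and $\sigma$ are continuous. The functions $c$, $\phi$ and the components of $g$, $g_T$ are lower semicontinuous and bounded below by $-C(1+|x|^q)$ for some $q$.*

The *relaxed problem* is to minimize $\int c\,d\Gamma+\int\phi\,d\mu_T$ over those $\Gamma\in\mathcal R$ for which $\int g_T\,d\mu_T\le0$, and $\int g\,d\mu_t\le0$ and $\mu_t(\mathcal K)=1$ for all $t$.

**Theorem 4.1.** *Let (A1)–(A3) hold. Suppose that the relaxed problem is feasible, which is the case if some ordinary pair satisfies (1.3). Then (1.1)–(1.3) has an optimal ordinary pair of the form (3.2), and its value equals that of the relaxed problem.*

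*Proof.* The set $\mathcal R$ is compact. By (2.1), weak convergence in $\mathcal R$ implies weak convergence of $\mu_t$ for every $t$, with bounded moments of all orders. Hence the relaxed cost is lower semicontinuous and the feasible set is closed. So a relaxed minimizer $\Gamma$ exists.

Theorem 3.1 gives an ordinary pair of the form (3.2) with occupation measure $\Gamma$. By continuity, $x(t)$ has law $\mu_t$ for every $t$. This pair therefore satisfies (1.3) and has the same cost as $\Gamma$. It is optimal because every feasible ordinary pair defines a feasible relaxed measure with the same cost. □

**Example 4.1.** Let $x=(y,v)\in\mathbb R^\ell\times\mathbb R^\ell$ and

$$dy=v\,dt,\qquad dv=b_1(t,x,u)\,dt+\sigma_1(t,x,u)\,dW.$$

Suppose that, for each $(t,x)$, the matrix $\sigma_1\sigma_1^\top$ is singular for at most one $u$. Then (A1)–(A2) hold with

$$V_0=\langle v,\nabla_y\rangle,\qquad V_i=\partial_{v_i},\qquad\alpha=\tfrac12\sigma_1\sigma_1^\top,\qquad\beta=b_1.$$

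This covers (1.5) for every compact $U$ when $\sigma_0$ has full row rank.

**Remark 4.1.** In Theorem 4.1 one cannot require the control to be adapted to $W$. Take $dx=u\,dW$, $x_0=0$, $U=\{-1,1\}$, $c=-xu$, $\phi=0$, and no constraints. The state is always a Brownian motion, so a pair is optimal exactly when $u=\operatorname{sgn}x$ a.e. This gives Tanaka's equation, which has no solution adapted to $W$.

## 5. A necessary and sufficient condition

In this section we assume the following.

**(A4)** *The maps $b$ and $\sigma$ do not depend on $t$. They are Lipschitz in $x$ uniformly in $u$, and all their $x$-derivatives, including those of order zero, exist and are continuous in $(x,u)$. The space $\mathcal D(x)=\operatorname{Range}\sigma(x,u)$ does not depend on $u$. Both $\mathcal D(x)$ and*

$$\mathcal D^{(2)}(x)=\mathcal D(x)+\operatorname{span}\{[V,V'](x):\ V,V'\text{ smooth sections of }\mathcal D\}$$

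*have constant dimension.*

Put $\hat b=b-\frac12\sum_j\sigma^j_x\sigma^j$, so that $L^u=\hat b(\cdot,u)+\frac12\sum_j\sigma^j(\cdot,u)^2$.

**Theorem 5.1.** *Let (A4) hold. Suppose that, for some $u_0\in U$, the fields $V_0=\hat b(\cdot,u_0)$ and $V_j=\sigma^j(\cdot,u_0)$, $1\le j\le d$, satisfy (A2). Then the relaxation is exact for every $x_0$ if and only if*

$$\hat b(x,u)-\hat b(x,u')\in\mathcal D^{(2)}(x),\qquad\forall\,x\in\mathbb R^n,\ u,u'\in U. \tag{5.1}$$

*Moreover, under (A4) alone, if (5.1) fails at $x=x_0$, then the relaxation from $x_0$ is not exact.*

*Proof.* **Step 1: Sufficiency.** Let $V=\sigma(\cdot,u_0)$. It has constant rank, so its Moore–Penrose inverse $V^\dagger$ and the orthogonal projection $\Pi$ onto $\ker V$ are smooth. Put $\kappa=V^\dagger\sigma$. Then $\sigma=V\kappa$, and the range of $\kappa$ is $(\ker V)^\perp$. Thus $\frac12\kappa\kappa^\top+\Pi$ is positive definite.

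Since $\Pi_{ij}V_iV_j=0$, the operator

$$L^u-V_0-\big(\tfrac12\kappa\kappa^\top+\Pi\big)_{ij}V_iV_j$$

is the vector field $\hat b(\cdot,u)-V_0$ plus a section of $\mathcal D$. By (5.1), it is a combination of the $V_i$ and the $[V_i,V_j]$. The coefficients can be taken continuous in $(x,u)$, because $\mathcal D^{(2)}$ has constant rank. The brackets change only the antisymmetric part of $\alpha$. So (A1) holds, and Theorem 3.1 applies.

**Step 2: Functions that are almost unaffected by the noise.** From now on, assume only (A4), and let (5.1) fail at $x_0$ for two values $u^\pm$. Write $\hat b(\cdot,u^\pm)=Y_0\pm Y$. Choose a closed ball $O$ centered at $x_0$ on which $Y\notin\mathcal D^{(2)}$ and near which $\mathcal D$ has a smooth frame $(E_i)$.

For $y\in O$, choose continuously a vector $\lambda_y\perp\mathcal D^{(2)}(y)$ with $\langle\lambda_y,Y(y)\rangle=1$. The matrix $\langle\lambda_y,DE_jE_i(y)\rangle$ is symmetric, since $\lambda_y\perp[E_i,E_j](y)$. So there are symmetric matrices $\Xi_y$, bounded in $y$, with

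$$\langle\Xi_yE_i(y),E_j(y)\rangle=-\langle\lambda_y,DE_jE_i(y)\rangle.$$

Put

$$f_y(t,x)=\langle\lambda_y,\,x-y-tY_0(y)\rangle+\tfrac12\langle\Xi_y(x-y),x-y\rangle.$$

Then $E_jf_y=E_iE_jf_y=0$ at $x=y$. Consequently, for every smooth section $V$ of $\mathcal D$, the function $Vf_y$ vanishes at $y$ together with its derivatives along $\mathcal D(y)$.

Let $P_y$ be the orthogonal projection onto $\mathcal D(y)^\perp$, and set

$$\mathsf d(y,x)=|x-y|+|P_y(x-y)|^{1/2}.$$

Gauges of this type appear in [20]. For $y\in O$ and $|x-y|\le1$, Taylor's formula gives

$$|\sigma^j(\cdot,u^\pm)f_y|\le C\,\mathsf d(y,x)^2,\qquad|(\partial_t+L^{u^\pm})f_y\mp1|\le C\,\mathsf d(y,x). \tag{5.2}$$

The projection $P_y$ is locally Lipschitz in $y$. Hence, on bounded sets, $\mathsf d$ is symmetric and satisfies the triangle inequality up to constant factors. Its small balls of radius $r$ have volume comparable to $r^{2n-\dim\mathcal D}$. A maximal separated set therefore gives a finite set $Z_r\subset O$ with two properties:

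- Every $x\in O$ has some $y\in Z_r$ with $\mathsf d(y,x)\le Cr$.
- For $r\le R\le1$ and any $x$, at most $C(R/r)^{2n}$ points $y\in Z_r$ satisfy $\mathsf d(y,x)\le R$.

**Step 3: Thin sets.** Let $r\to0$ through values for which $T/r^2$ is an integer. Put $t_j=jr^2$, $I_j=[t_j,t_{j+1}]$, and

$$\gamma=\frac1{8n+16},\quad R=r^{1-\gamma},\quad w=r^{3-3\gamma},\quad p=r^{5/2},\quad\Theta_r=r^\gamma\mathbb Z\cap[-\tfrac12,\tfrac12].$$

Define the open subset of $[0,T]\times\mathbb R^n$

$$\mathcal T_r=\bigcup_{y\in Z_r,\ \vartheta\in\Theta_r}\big\{(t,x):\ \mathsf d(y,x)<R,\ \operatorname{dist}(f_y(t,x)-\vartheta t,\ p\mathbb Z)<w\big\}.$$

For a progressively measurable process $\theta$ with values in $[-1,1]$, consider

$$dx=\sum_\pm\frac{1\pm\theta}2\,b(x,u^\pm)\,dt+\sum_\pm\Big(\frac{1\pm\theta}2\Big)^{1/2}\sigma(x,u^\pm)\,dW^\pm,\qquad x(0)=x_0, \tag{5.3}$$

where $W^\pm$ are independent Wiener processes. Giving $u^\pm$ the weights $(1\pm\theta(t))/2$ defines a measure $\Gamma^\theta\in\mathcal R$. An ordinary pair with controls in $\{u^+,u^-\}$ satisfies (5.3) with $\theta(t)\in\{-1,1\}$ and $W^\pm=W$. Only one noise term is then active at a time, so the estimates below apply to it as well.

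For small $r$, there is a constant $C_1$ such that $\mathsf d(y,x')<R$ and $\mathsf d(x,x')\le R$ imply $\mathsf d(y,x)\le C_1R$ whenever $y\in O$. Let $\Omega_j$ be the event on which

$$\sup_{t\in I_j}\mathsf d(x(t_j),x(t))\le r^{1-\gamma/2} \tag{5.4}$$

and, for every $y\in Z_r$ with $\mathsf d(y,x(t_j))\le C_1R$,

$$\sup_{t\in I_j}\Big|f_y(t,x(t))-f_y(t_j,x(t_j))-\int_{t_j}^t\theta(s)\,ds\Big|<w. \tag{5.5}$$

We claim that

$$\max_jP(\Omega_j^c)\to0\quad\text{as }r\to0,\text{ uniformly in }\theta. \tag{5.6}$$

Indeed, $|P_x\sigma(x',u)|\le C|x'-x|$. The usual moment estimates then give $\mathbb E\sup_{I_j}\mathsf d(x(t_j),x(t))\le Cr$. So (5.4) fails with probability at most $Cr^{\gamma/2}$.

Now stop the process when the bound in (5.4) is first exceeded. By (5.2), the expression in (5.5) is the sum of a term of size $O(Rr^2)=o(w)$ and a continuous martingale with quadratic variation at most $CR^4r^2=Cw^2r^{2\gamma}$. By the exponential martingale inequality, it reaches $w$ with conditional probability at most $2\exp(-r^{-2\gamma}/C)$, given $\mathcal F_{t_j}$. There are at most $Cr^{-2n\gamma}$ relevant points $y$. This proves (5.6).

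**Step 4: Ordinary pairs avoid the thin sets.** Fix an ordinary pair with controls in $\{u^+,u^-\}$. We show that

$$\mathbb E\int_0^T1_{\mathcal T_r}(t,x(t))\,dt\to0\quad\text{as }r\to0. \tag{5.7}$$

Let $\mathcal G_r$ be the random set of times $t$ such that

$$\Big|\int_t^{t'}\theta(s)\,ds-\theta(t)(t'-t)\Big|\le\tfrac14|t'-t|\qquad\text{for all }t'\in[0,T]\text{ with }|t'-t|\le r^2.$$

By Lebesgue's differentiation theorem, the expected measure of $[0,T]\setminus\mathcal G_r$ tends to zero.

Work on $\Omega_j$, and let $t\in I_j$ satisfy $(t,x(t))\in\mathcal T_r$. Then, for one of at most $Cr^{-(2n+1)\gamma}$ pairs $(y,\vartheta)$, the function

$$\Psi(t)=f_y(t_j,x(t_j))+\int_{t_j}^t\theta(s)\,ds-\vartheta t$$

is within $2w$ of $p\mathbb Z$.

Since $|\theta|=1$ and $|\vartheta|\le\frac12$, we have $|\Psi(t')-\Psi(t)|\ge\frac14|t'-t|$ on $\mathcal G_r\cap I_j$. Each lattice point therefore accounts for a subset of $\mathcal G_r\cap I_j$ of measure at most $16w$. At most $Cr^2/p$ lattice points are within $2w$ of $\Psi(I_j)$. Hence the time spent in $\mathcal T_r$ during $\mathcal G_r\cap I_j$ is at most

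$$Cr^{-(2n+1)\gamma}\,\frac wp\,r^2=Cr^{1/4}\,r^2.$$

Summing over $j$ and using (5.6), we obtain (5.7).

**Step 5: Relaxed controls slide along the thin sets.** Fix a filtered space carrying $W^\pm$. Let $\mathcal C$ be the closure of $\{\Gamma^\theta:|\theta|\le\frac12\}$ in the compact metrizable space $\mathcal R$. Since $\mathbb E|x(t)-x_0|^2\le Ct$, there is $c_0\in(0,T/4]$ such that $P(x(t)\in O)\ge\frac12$ for all $t\le4c_0$ and all $\theta$. The sets

$$\mathcal C_k=\{\Gamma\in\mathcal C:\ \Gamma(\mathcal T_r\times U)>c_0\text{ for some }r<1/k\}$$

are open in $\mathcal C$, because each $\mathcal T_r$ is open. We show that they are dense.

Given $\theta$ with $|\theta|\le\frac12$, we define a control $\theta^r$ and its state $x^r$ successively on the intervals $I_j$. Let $\vartheta_0=0$. For $j\ge1$, let $\vartheta_j$ be a point of $\Theta_r$ nearest to the average of $\theta$ over $I_{j-1}$.

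If $x^r(t_j)\notin O$, put $\theta^r=\vartheta_j$ on $I_j$. Otherwise, choose measurably $y\in Z_r$ with $\mathsf d(y,x^r(t_j))\le Cr$, and $\vartheta'\in\{-\frac12,\frac12\}$ with $|\vartheta'-\vartheta_j|\ge\frac12$. Let $\tau\in[0,2p]$ be the least number such that

$$f_y(t_j,x^r(t_j))-\vartheta_jt_j+(\vartheta'-\vartheta_j)\tau\in p\mathbb Z.$$

Put $\theta^r=\vartheta'$ on $[t_j,t_j+\tau)$ and $\theta^r=\vartheta_j$ on the rest of $I_j$.

Then $|\theta^r|\le\frac12$. Since $p=o(r^2)$, we have $\theta^r\to\theta$ in $L^2(dt\otimes P)$. The stability of (5.3) gives $\Gamma^{\theta^r}\to\Gamma^\theta$.

Now apply Step 3 to $\theta^r$. For small $r$, on $\Omega_j\cap\{x^r(t_j)\in O\}$, the estimates (5.4) and (5.5) show that

$$(t,x^r(t))\in\mathcal T_r\qquad\text{for }t_j+2p\le t\le t_{j+1}.$$

By (5.6) and the choice of $c_0$,

$$\liminf_{r\to0}\Gamma^{\theta^r}(\mathcal T_r\times U)\ge2c_0.$$

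So each $\mathcal C_k$ is dense.

By Baire's theorem there is $\Gamma^*\in\bigcap_k\mathcal C_k$. It belongs to $\mathcal R$, its control marginal is carried by $\{u^+,u^-\}$, and $\limsup_{r\to0}\Gamma^*(\mathcal T_r\times U)\ge c_0$. By (5.7), it is not the occupation measure of any ordinary pair. □

**Example 5.1.** Let $U=\{-1,1\}$ and $a_3,a_4\in\mathbb R$, and consider

$$\begin{aligned}dx^1&=dW^1,&dx^3&=a_3u\,dt+x^1dW^2,\\dx^2&=dW^2,&dx^4&=a_4u\,dt+x^3dW^2.\end{aligned}$$

The noise fields are $V_1=\partial_1$ and $V_2=\partial_2+x^1\partial_3+x^3\partial_4$. They satisfy

$$[V_1,V_2]=\partial_3,\qquad[[V_1,V_2],V_2]=\partial_4.$$

So the noise fields alone satisfy Hörmander's condition, and (A4) holds with $\dim\mathcal D=2$ and $\dim\mathcal D^{(2)}=3$. We have $\partial_3\in\mathcal D^{(2)}$ and $\partial_4\notin\mathcal D^{(2)}$. By Theorem 5.1, the relaxation is exact if and only if $a_4=0$.

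Take $a_3=1$ and $a_4=0$, and apply exactness to the relaxed control with equal weights. We obtain a control with values $\pm1$ under which $x(t)$ has, at every time, the law of the system without the control term. Yet the path of the state determines this control, through $u\,dt=dx^3-x^1dx^2$.
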